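# Communication-Optimal Estimation of U-Statistics of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication is needed to estimate $\mathbb E f(X_1,\dots,X_k)$ when the data behind each variable are spread over several machines. For every fixed $k$ and every bounded $f$ on a finite domain, the number of bits per machine is governed, up to polylogarithmic factors, by a single quantity. It measures how well the functions of two variables obtained by integrating out the other arguments can be approximated in low rank. A U-statistic of any order is therefore essentially no harder than its hardest pairwise section.

The guarantee holds in the worst case over the local data sets, which may be related to each other in arbitrary and unknown ways. It covers any number of machines, and both multi-sample and one-sample statistics.

## 1 Introduction

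Many quantities in machine learning are averages of a function over tuples of data points. Examples include ranking risks, triplet losses and kernel measures of dependence. The statistical theory of these *U-statistics* goes back to Hoeffding (1948). When the data sit on several machines, however, most tuples are not available to any one of them, and accuracy has to be paid for with communication.

One option is to exchange randomly chosen tuples. This gives an incomplete U-statistic (Clémençon et al., 2016), which needs about $\varepsilon^{-2}$ tuples for error $\varepsilon$. Gossip algorithms (Colin et al., 2015) and repeated repartitioning (Vogel et al., 2019) organise the exchange in other ways. These methods apply to any $f$, but their analyses do not say how much communication a given $f$ requires.

Gopalan et al. (2025) began a systematic study of that question for two variables held by two machines. They show that, up to logarithms, (i) $\varepsilon^{-1}$ bits always suffice, (ii) the optimal cost is $\varepsilon^{-2/3}$ for $\mathbb 1\{x\ge y\}$ and $\varepsilon^{-2/5}$ for $|x-y|$, and (iii) the singular values of $f$ give a general lower bound. Their general bounds do not match for every $f$, and they concern two variables only.

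In this paper we give matching bounds for every $f$ and every order $k$. The main difficulty arises for $k\ge3$, where the right way for one machine to summarise its data depends on the data of the others.

The rest of this section sets up the problem and explains this difficulty. Section 2 states the upper and lower bounds, Section 3 applies them, and Section 4 lists what remains open.

### 1.1 Background on distributed estimation

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$ be finite, with $k\ge2$, and let $f:\mathcal X\to[-1,1]$. For signed measures $v_j\in\mathbb R^{\mathcal X_j}$ we write
$$f(v_1,\dots,v_k):=\sum_{x\in\mathcal X} f(x)\prod_j v_j(x_j).$$
There are $k$ groups of $K$ machines. Machine $(j,a)$ holds a probability distribution $p_{ja}$ on $\mathcal X_j$, for instance the empirical distribution of its data. The target is
$$f(p_1,\dots,p_k),\qquad p_j:=\frac1K\sum_{a=1}^K p_{ja}.$$
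For local samples of equal size this is the complete $k$-sample U-statistic. The setting of Gopalan et al. (2025) is $k=2$, $K=1$.

The machines know $f$, have public and private random coins, and write bits on a common blackboard. The board and the public coins determine who writes next, when to stop, and the output. For $0<\varepsilon\le1$, let $\mathrm{cost}_{K,\varepsilon}(f)$ be the smallest worst-case total number of bits of a protocol whose expected absolute error is at most $\varepsilon$ on every input.

Throughout, $L:=\log_2(4K|\mathcal X|/\varepsilon)$. The letters $C,c$ denote positive constants that depend only on $k$ and may differ between occurrences.

### 1.2 Low-rank sections

A *section* of $f$ is a function of two variables obtained by inserting signed measures with $\|v_l\|_1\le1$ into the other $k-2$ arguments. We set
$$\tau_m(f):=\sup_{g,p,q}\ \min_{\operatorname{rank}g'\le m}\|g-g'\|_{L^2(p\otimes q)},\qquad m_\varepsilon(f):=\min\{m\ge1:\ \tau_m(f)\le\varepsilon m\}.$$
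The supremum runs over all sections $g$ and all probability distributions $p,q$ on their two arguments. Since $\tau_m\le1$ is nonincreasing in $m$,
$$m_\varepsilon(f)\le\lceil1/\varepsilon\rceil\qquad\text{and}\qquad m_{\varepsilon/b}(f)\le b\,m_\varepsilon(f)\quad\text{for integers }b\ge1.\tag{1}$$

### 1.3 Illustration with three variables

Take $k=3$ and $K=1$. Each machine posts a sample $\hat p_j$ of size $m$, and we expand $f(p_1,p_2,p_3)$ in the errors $p_j-\hat p_j$. The terms with at most two errors are pairwise problems. The remaining term is
$$f(p_1-\hat p_1,\ p_2-\hat p_2,\ p_3-\hat p_3).\tag{2}$$
For i.i.d. samples it is $O(m^{-3/2})$, so this reduction to pairs costs an additional $\varepsilon^{-2/3}$ points. That is acceptable for the ranking kernel $\mathbb 1\{x_1<x_2<x_3\}$. It is too much for $|x_1+x_2+x_3|$, whose sections cost $\varepsilon^{-2/5}$, and the gap grows for smoother functions.

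One could ask a machine to summarise its data accurately against all values of the other two variables. This can also be wasteful. On $\mathcal X_j=[r]^2$, consider
$$f(x,y,z)=\tfrac13\big(\mathbb 1\{x=(y_1,z_1)\}+\mathbb 1\{y=(z_1,x_1)\}+\mathbb 1\{z=(x_1,y_1)\}\big).$$
Every section has rank at most $3r$. Yet as a matrix indexed by one variable against the other two, $f$ has rank at least $r^2-r$. Each machine should cancel a different part of (2). For general $f$, a good division of this work depends on all the inputs, and the machines have to find one within their budget.

### 1.4 Related techniques

We replace each distribution by a short signed expansion and evaluate $f$ on products of these. This is the form of the reduced set estimators of Schölkopf et al. (2015), whose consistency was proved by Simon-Gabriel et al. (2016). Correcting such an estimate with further messages is the debiasing idea of Gopalan et al. (2025).

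Our tensor lemma is an approximate, higher-order relative of the theorem of Flanders (1962) on spaces of low-rank matrices. Its proof contracts one mode at a time, as in assisted entanglement distillation (Horodecki et al., 2007), and uses an analogue of the weak monotonicity of quantum entropy. The sampled regressions follow Drineas et al. (2008). Passing from samples to distributions through the stability of a Gibbs law is familiar from differential privacy (McSherry and Talwar, 2007; Dwork et al., 2015). We also use the reweighting of Clarkson (1995) and Gaussian averaging as in Oliveira (2016).

## 2 Main results

### 2.1 Upper bound

**Theorem 1.** *For every $f:\mathcal X\to[-1,1]$, $K\ge1$ and $0<\varepsilon\le1$,*
$$\mathrm{cost}_{K,\varepsilon}(f)\le K\,m_{K\varepsilon}(f)\,L^{C}.$$

By (1), the bound never exceeds $(K+1/\varepsilon)L^C$. Up to logarithms it thus contains the general bound of Gopalan et al. (2025), and it adapts to any structure that makes the sections simpler. It requires no smoothness of $f$ and no model for the inputs.

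*Proof.* We outline the argument here and give it in full in Appendix A. The goal is to make the $k$-fold analogue of (2) small. All other terms involve fewer private arguments and are handled by induction.

First, we show that on any grid of sample points, $f$ is close to a sum of few terms of the form $u(x_j)\,g(x_{-j})$. The approximation can be taken from a fixed list whose logarithmic size is about $m_{K\varepsilon}(f)$. A term of this form vanishes from (2) when group $j$ integrates $u$ exactly.

Second, we draw an approximation from a Gibbs distribution on the list. We say that it *covers* a tuple if adding the tuple to the grid barely changes its energy. On covered tuples, the error under the true distributions is bounded by the error on the grid. Whether a tuple is covered is public information. By adding uncovered tuples to later grids, we cover every tuple at least once in $O(L)$ rounds.

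Third, each machine constructs weights that are exact for the functions $u$ of all rounds at once. Each tuple can then be analysed with whichever round covered it. Such weights exist outside a set of small mass, and we deal with that set by reweighting and repeating. ∎

### 2.2 Lower bound

**Theorem 2.** *For every $f:\mathcal X\to[-1,1]$, $K\ge1$ and $0<\varepsilon\le1$,*
$$\mathrm{cost}_{K,\varepsilon}(f)\ge K\Big(\frac{m_{K\varepsilon}(f)}{CL}-1\Big).$$

*Proof.* Put $m:=m_{K\varepsilon}(f)-1$ and $r:=\lfloor m/256\rfloor$. We may assume $r\ge1$. By minimality there are a section $g$ and distributions $p,q$ for which the best rank-$m$ error is some $\tau>256K\varepsilon r$.

Take an optimal protocol for $f$. Its error exceeds $4\varepsilon$ with probability at most $1/4$. The median of $CL$ runs, clipped to $[-1,1]$, therefore has mean squared error at most $20\varepsilon^2$. Now split the signed measures that define $g$ into positive and negative parts. This writes $g$ as a combination of at most $2^{k-2}$ sections given by probability measures, with absolute coefficients summing to at most one. We obtain a protocol for $g$ with mean squared error at most $20\varepsilon^2$ that uses $H\le CL\,\mathrm{cost}_{K,\varepsilon}(f)$ bits. It suffices to show $H\ge Kr$.

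Fix points $x_0,y_0$ and let $\tilde g(x,y):=g(\delta_x-\delta_{x_0},\delta_y-\delta_{y_0})$. It differs from $g$ by a matrix of rank at most two. Let $s_1\ge s_2\ge\dots$ be the singular values of $\big(\sqrt{p(x)q(y)}\,\tilde g(x,y)\big)$, and let $e_t$ be the elementary symmetric polynomials in their squares. For $t<r$,
$$(t+1)e_{t+1}\ge e_t\sum_{i>t}s_i^2\ge e_t\tau^2 .$$
Draw $x_1,\dots,x_r\sim p$ and $y_1,\dots,y_r\sim q$ independently and set $B:=(\tilde g(x_t,y_{t'}))$. The Cauchy–Binet formula gives $\mathbb E(\det B)^2=(r!)^2e_r$, as in volume sampling (Deshpande et al., 2006). We can thus fix points with
$$(\det B)^2\ge r!\,\tau^{2r}\ge(r\tau^2/e)^r .$$

Let $\xi_a,\eta_b$, for $a,b\in[K]$, be independent and uniform on $[0,1]^r$. Give the machines of the two groups the distributions
$$\delta_{x_0}+\frac1r\sum_t\xi_{at}(\delta_{x_t}-\delta_{x_0})\qquad\text{and}\qquad\delta_{y_0}+\frac1r\sum_t\eta_{bt}(\delta_{y_t}-\delta_{y_0}).$$
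The target equals $(Kr)^{-2}\sum_{a,b}\xi_a^\top B\eta_b$ plus an affine function of the inputs. Fix the coins so that the average squared error is at most $20\varepsilon^2$.

Given a transcript $\Pi$, the $2K$ vectors are independent and uniform on sets whose volumes multiply to $\mathbb P(\Pi)$. Call their conditional covariances $\Sigma_a,\Sigma'_b$. Gaussians maximise entropy, so the uniform law on a set of volume $V$ has $(\det\Sigma)^{1/r}\ge V^{2/r}/(2\pi e)$. The centred bilinear terms are orthogonal to each other and to all affine terms. Applying the arithmetic–geometric mean inequality to eigenvalues, and then to the sum over $(a,b)$, we find that the conditional variance of the target is at least
$$\frac1{(Kr)^4}\sum_{a,b}\operatorname{tr}(\Sigma_aB\Sigma_b'B^\top)\ \ge\ \frac{\tau^2}{eK^4r^2}\sum_{a,b}(\det\Sigma_a\det\Sigma'_b)^{1/r}\ \ge\ \frac{\tau^2\,\mathbb P(\Pi)^{2/(Kr)}}{e(2\pi e)^2K^2r^2}.$$
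The entropy of $\Pi$ is at most $H$ bits. Jensen's inequality now gives $20\varepsilon^2\ge82\,\varepsilon^2\,2^{-2H/(Kr)}$, and hence $H\ge Kr$. ∎

Since $m_\varepsilon(f)$ is the maximum of $m_\varepsilon(g)$ over the sections $g$, the two theorems combine as follows.

**Corollary 3.** $\ \mathrm{cost}_{K,\varepsilon}(f)\le L^C\big(K+\max_g\mathrm{cost}_{K,\varepsilon}(g)\big)$, *where $g$ ranges over the sections of $f$.*

## 3 Applications

### 3.1 Application to Section 1.3

The cost of a given statistic can now be found by a calculation with matrices.

**Lemma 4.** *In both cases below, the upper bound holds for all $m\ge1$ and the lower bound for $m\le(n-k)/2$.*

(i) *For $f=\mathbb 1\{x_1<\dots<x_k\}$ on $[n]^k$, we have $c\,m^{-1/2}\le\tau_m(f)\le Cm^{-1/2}$.*

(ii) *For $f=|x_1+\dots+x_k|/k$ on $\{i/n:|i|\le n\}^k$, we have $c\,m^{-3/2}\le\tau_m(f)\le Cm^{-3/2}$.*

The proof is in Appendix B. Suppose $K\le1/\varepsilon$ and $n\ge C/\varepsilon$. Up to factors $L^C$, the first statistic, which is the volume under the ROC surface, costs $K^{1/3}\varepsilon^{-2/3}$ bits. The second costs $K^{3/5}\varepsilon^{-2/5}$ bits. Both costs are optimal up to the additive term $K$ in Theorem 2.

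### 3.2 One pooled sample

Statistics such as kernel dependence measures evaluate a symmetric $f$ on tuples from a single sample.

**Corollary 5.** *Let $f$ be symmetric, and let $K\ge2$ machines hold distributions with average $p$. The bounds of Theorems 1 and 2 hold for the cost of estimating $\Phi(p):=f(p,\dots,p)$.*

*Proof.* For the upper bound, each machine plays one role in each of the $k$ groups.

The proof of Theorem 2 uses only inputs in which two groups are private, say those holding $p_1,p_2$, and the others are public. Take groups of $K':=\lfloor K/2\rfloor$ machines. For any point $o$, polarisation gives
$$k!\,f(p_1,\dots,p_k)=\sum_{I\subseteq[k]}(-1)^{k-|I|}(3+|I|)^k\,\Phi\Big(\frac{3\delta_o+\sum_{j\in I}p_j}{3+|I|}\Big).$$
In each mixture, $p_1$ and $p_2$ have weight at most $1/3\le K'/K$. The mixture is therefore the average of $K$ distributions, each made of a multiple of at most one private input and a multiple of the public part. So $2^k$ runs of a protocol for $\Phi$ estimate $f(p_1,\dots,p_k)$ with error $C\varepsilon$. The argument of Theorem 2 and (1) finish the proof. ∎

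Our results can be read in two ways.

- **Fixed data.** They give the cost of approximating the complete statistic, however the data were assigned to the machines.
- **Random data.** Suppose machine $(j,a)$ has $n$ i.i.d. draws from an unknown $p_{ja}$. By the Efron–Stein inequality, the complete U-statistic has standard deviation at most $\sqrt{k/(Kn)}$. For $\varepsilon\ge2\sqrt{k/(Kn)}$, Theorem 1 thus also bounds the cost of estimating the population value. Theorem 2 applies too, because a machine that knows $p_{ja}$ can simulate the draws.

## 4 Conclusion and future work

The communication needed for a U-statistic of fixed order is determined by low-rank approximation of its pairwise sections. This holds for arbitrary local data, up to polylogarithmic factors and a polylogarithmic overhead per machine.

Three limitations remain. Our protocol samples from an exponentially long list and is not computationally efficient. The power of $L$ grows with $k$, so the bounds are loose for high orders and high-dimensional domains. Finally, we charge each broadcast once, and the dependence on $K$ may differ for point-to-point communication.

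## A Detailed Proof of Theorem 1

### A.1 Notation and known results

For a tensor $T$ and a set $I$ of modes, $T_{(I)}$ is the matrix whose rows are indexed by the modes in $I$ and whose columns are indexed by the other modes. The columns of $T_{(j)}$ are the *mode-$j$ fibres*. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

A *grid* $\Gamma$ consists of one list of points from each $\mathcal X_j$, with repetitions allowed. Its *size* is the length of the longest list. We write $\|R\|_\Gamma^2$ for the sum of $R(x)^2$ over the product of the lists. For a partial tuple $x_I$, the grid $\Gamma+x_I$ has $x_j$ appended to list $j$ for each $j\in I$.

We use three known results.

**Fact 1** (Frieze et al., 2004; Deshpande et al., 2006). For any matrix $A$ and integers $r,s\ge1$, there are at most $s$ columns of $A$ such that the orthogonal projection $P$ onto their span satisfies
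$$\|A-PA\|_F^2\le\min_{\operatorname{rank}B\le r}\|A-B\|_F^2+\tfrac rs\|A\|_F^2 .$$

**Fact 2** (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\beta$. If its mean is the identity, its smallest eigenvalue is below $1/2$ with probability at most $d\,e^{-1/(8\beta)}$.

**Fact 3** (Vapnik–Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Let a class of sets have growth function $\mathcal S$, and let $\hat\rho$ be the empirical law of $M$ i.i.d. draws from $\rho$. With probability at least $1-\delta$, every set $B$ in the class satisfies
$$\rho(B)\le2\hat\rho(B)+4\log\big(4\mathcal S(2M)/\delta\big)/M .$$

### A.2 Flat tensors have a section of high rank

**Lemma 6.** *Let $A,B$ be tensors with four modes. If $A_{(13)}$ and $B_{(23)}$ have rank at most $r$, then $|\langle A,B\rangle|\le r\,\|A_{(2)}\|\,\|B_{(1)}\|$.*

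*Proof.* Write
$$A(a,b,z,w)=\sum_\alpha X_\alpha(a,z)Y_\alpha(b,w),\qquad B(a,b,z,w)=\sum_\beta X'_\beta(b,z)Y'_\beta(a,w),$$
where $(X_\alpha)$ and $(X'_\beta)$ are orthonormal families of at most $r$ matrices each. Then
$$\langle A,B\rangle=\sum_{\alpha,\beta}\langle X_\alpha^\top Y'_\beta,\ X_\beta'^\top Y_\alpha\rangle .$$
By orthonormality $\sum_\beta Y'_\beta Y_\beta'^\top=B_{(1)}B_{(1)}^\top$. Hence
$$\sum_{\alpha,\beta}\|X_\alpha^\top Y'_\beta\|_F^2=\operatorname{tr}\Big(\sum_\alpha X_\alpha X_\alpha^\top\,B_{(1)}B_{(1)}^\top\Big)\le r\|B_{(1)}\|^2 .$$
In the same way $\sum_{\alpha,\beta}\|X_\beta'^\top Y_\alpha\|_F^2\le r\|A_{(2)}\|^2$. The Cauchy–Schwarz inequality concludes. ∎

**Lemma 7.** *For every $k\ge2$ there is $c_k>0$ with the following property. Let $m\ge1$, and let $T\in(\mathbb R^n)^{\otimes k}$ satisfy $\|T\|_F=1$ and $\|T_{(j)}\|^2\le c_k/m$ for all but at most one $j$. Then one can contract $k-2$ modes of $T$ with vectors of Euclidean norm at most $\sqrt n$ so that the resulting matrix has Frobenius distance at least $c_k$ from every matrix of rank at most $m$.*

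*Proof.* For $k=2$ take $c_2=1/2$. Let $k\ge3$, and let the possibly exceptional mode be $k$. Set $s:=\lceil2km/c_{k-1}\rceil$. Choose $r$ as a large constant integer multiple of $s$, and then $c_k\le c_{k-1}/(2\sqrt k)$ small enough, so that
$$3\big(rc_k/m+2\sqrt{3s/r}\big)\le1/(2k^2).\tag{3}$$
In particular $c_k/m\le1/r$.

Let $T(\xi)$ be the contraction of mode $k$ with a vector $\xi$ of independent random signs. For $i<k$, let $Q_i$ act on mode $i$ as the projection onto the top $s$ left singular vectors of $T(\xi)_{(i)}$. We claim that
$$\mathbb E\|Q_iQ_jT(\xi)\|_F^2\le1/(2k^2)\qquad(i<j<k).\tag{4}$$

Write $T=A+W$, where $A_{(ik)}$ is the rank-$r$ truncated singular value decomposition of $T_{(ik)}$. Write $A=B+W'$, where $B_{(jk)}$ is the same truncation of $A_{(jk)}$. A truncation and its remainder can each be obtained by an orthogonal projection acting on either side of the matrix. Thus $A,B,W,W'$ have Frobenius norm at most one, and each of their single-mode operator norms is at most that of $T$. Lemma 6, with the remaining modes merged into one, gives
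$$\mathbb E\|B(\xi)\|_F^2=\|B\|_F^2=\langle A,B\rangle\le rc_k/m .$$

Next, both $\|W_{(i)}\|^2$ and $\|W_{(ik)}\|^2$ are at most $1/r$. Write $Y:=W(\xi)_{(i)}=\sum_z\xi_zW_z$. Expand the fourth moment into its three pairings, and bound the crossing one using $\operatorname{tr}(W_zW_{z'}^\top W_zW_{z'}^\top)\le\|W_zW_{z'}^\top\|_F^2$. This gives
$$\mathbb E\|YY^\top\|_F^2\le\Big\|\sum_zW_zW_z^\top\Big\|_F^2+2\Big\|\sum_zW_z^\top W_z\Big\|_F^2\le\frac3r,$$
because the two sums equal $W_{(i)}W_{(i)}^\top$ and $W_{(ik)}^\top W_{(ik)}$. Since $\operatorname{tr}(Q_iYY^\top)\le\sqrt s\,\|YY^\top\|_F$, we get $\mathbb E\|Q_iW(\xi)\|_F^2\le\sqrt{3s/r}$. The same bound holds for $Q_jW'(\xi)$. Now (4) follows from $T=B+W+W'$ and (3).

By (4) and $\mathbb E\|T(\xi)\|_F^2=1$, we can fix $\xi$ with
$$\|T(\xi)\|_F^2-2\sum_{i<j<k}\|Q_iQ_jT(\xi)\|_F^2\ge\tfrac12 .$$
The $Q_i$ are commuting projections, so
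$$\mathrm{Id}\preceq\sum_{i<j}Q_iQ_j+\sum_i\prod_{j\ne i}(\mathrm{Id}-Q_j).$$
Hence for some $i$ the tensor $T':=\prod_{j\ne i}(\mathrm{Id}-Q_j)\,T(\xi)$ has $\|T'\|_F^2\ge\|T(\xi)\|_F^2/(2k)\ge1/(4k)$. For $j\ne i$,
$$\|T'_{(j)}\|^2\le\|T(\xi)\|_F^2/s\le c_{k-1}\|T'\|_F^2/m .$$
Apply the induction hypothesis to $T'/\|T'\|_F$. A contraction of $T'$ is a contraction of $T$ with $\xi$ and projected vectors, multiplied on both sides by orthogonal projections. Projections increase neither the norms of the vectors nor the distance to rank $m$. The contraction of $T$ therefore has distance at least $c_{k-1}/(2\sqrt k)\ge c_k$. ∎

### A.3 A short list of approximations

**Lemma 8.** *Let $m,n\ge1$ and $\tau_m(f)\le\tau\le1$ with $\tau>0$. Put*
$$\kappa:=\lceil Cm\log_2^4(2|\mathcal X|nm/\tau)\rceil,\qquad\Theta:=2n^{k-1}\tau/c_k .$$
*There is a set $\mathcal H$ with $|\mathcal H|\le e^\kappa$, and for each $h\in\mathcal H$ a function $R_h:\mathcal X\to\mathbb R$ and subspaces $U_{hj}\subseteq\mathbb R^{\mathcal X_j}$ of dimension at most $\kappa$, such that:*

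(i) *$f(v_1,\dots,v_k)=R_h(v_1,\dots,v_k)$ whenever $v_j\perp U_{hj}$ for all $j$;*

(ii) *for every grid $\Gamma$ of size at most $n$, some $h$ has $\|R_h\|_\Gamma\le\Theta$.*

*Proof.* Put $m':=\lceil2m/c_k\rceil$. Start from $R=f$ and $U_j=\{0\}$. A *move* does the following.

1. It picks a mode $j$ and adjoins at most $4km'$ mode-$j$ fibres of $R$ to $U_j$.
2. It picks $b$ points of $\mathcal X_j$, with weights in $\{1,1/2,\dots,1/n\}$.
3. It subtracts from every mode-$j$ fibre of $R$ its weighted least-squares fit from $U_j$ on these points, with ties broken by a fixed rule.

Let $\mathcal H$ be the set of sequences of at most $\Lambda:=\lceil C\log(2n/\tau)\rceil$ moves, with $b:=\lceil Cm\Lambda\log(2m\Lambda)\rceil$. Counting the choices gives the bounds on $|\mathcal H|$ and on the dimensions. Each move subtracts a function whose mode-$j$ fibres lie in $U_j$, which proves (i).

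For (ii), pad $\Gamma$ to exactly $n$ points per mode and restrict all functions and subspaces to it. Since $\|f\|_\Gamma^2\le n^k$ and $\Theta\ge\tau$, it suffices to show that if $\|R\|_F>\Theta$, then some move multiplies $\|R\|_F^2$ by at most $1-1/(8k)$.

*Choice of the mode.* Let $V_j$ be spanned by the top $m'$ left singular vectors of $R_{(j)}$, and let $P_j$ project onto $(U_j+V_j)^\perp$. Put
$$T:=(P_1\otimes\dots\otimes P_k)R=(P_1\otimes\dots\otimes P_k)f .$$
Suppose $\|T\|_F^2\ge\|R\|_F^2/2$. Then $\|T_{(j)}\|^2\le\|R\|_F^2/m'\le c_k\|T\|_F^2/m$ for all $j$. Lemma 7 gives a contraction of $T$ whose distance to rank $m$ is at least $c_k\|T\|_F>n^{k-1}\tau$. As at the end of that lemma's proof, the same holds for a contraction of $f$ with vectors of Euclidean norm at most $\sqrt n$.

These vectors have $\ell_1$ norm at most $n$, so the contraction is $n^{k-2}$ times a section. Take $p,q$ to be the empirical laws of the two remaining lists. The definition of $\tau_m$ then bounds the distance by $n^{k-2}\cdot n\tau$, a contradiction.

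Consequently $\|(\mathrm{Id}-P_j)R_{(j)}\|_F^2\ge\|R\|_F^2/(2k)$ for some $j$. Apply Fact 1, with $r=m'$ and $s=4km'$, to the component of $R_{(j)}$ orthogonal to $U_j$. After adjoining the selected fibres, the component $E$ of $R_{(j)}$ orthogonal to the new $U_j$ satisfies
$$\|E\|_F^2\le\big(1-\tfrac1{4k}\big)\|R\|_F^2 .$$

*Choice of the points.* Let $d\le4km'\Lambda$ be the dimension of $U_j$ on the grid. Let $z_1,\dots,z_n\in\mathbb R^d$ be the rows of an orthonormal basis, and let $E_1,\dots,E_n$ be the rows of $E$, written as column vectors. Put $n_i:=\lceil n\|z_i\|_2^2/d\rceil\le n$ and $\omega_i:=n_i/\sum_l n_l$. Then $\omega_i\ge\|z_i\|_2^2/(2d)$.

Draw $b$ indices independently from $\omega$ and give them the weights $1/n_i$. Let $\hat\Sigma$ and $Z$ be the sample averages of $z_iz_i^\top/\omega_i$ and $z_iE_i^\top/\omega_i$. By Fact 2, $\hat\Sigma\succeq\mathrm{Id}/2$ with probability at least $3/4$. Also $\mathbb EZ=0$, so $\mathbb E\|Z\|_F^2\le2d\|E\|_F^2/b$. By Markov's inequality, some draw has a least-squares residual of squared norm
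$$\|E\|_F^2+\|\hat\Sigma^{-1}Z\|_F^2\le(1+32d/b)\|E\|_F^2\le\big(1-\tfrac1{8k}\big)\|R\|_F^2 .\qquad∎$$

### A.4 Weights for a subspace that depends on the sample

**Lemma 9.** *Let $d\ge1$, and let $\mathcal U$ be a family of at most $e^d$ subspaces of $\mathbb R^{\mathcal Y}$, each of dimension at most $d$, where $\mathcal Y$ is finite. Draw $y_1,\dots,y_M$ i.i.d. from $\rho$. With probability at least $1-e^{-d}$, every $U\in\mathcal U$ admits a set $G\subseteq\mathcal Y$ and a map $w:G\to\mathbb R^M$ such that:*

(i) *$\rho(\mathcal Y\setminus G)\le Cd\log(2M)/M$;*

(ii) *$u(x)=\sum_iw_i(x)u(y_i)$ for all $u\in U$ and $x\in G$;*

(iii) *$\|w(x)\|_2\le1$ on $G$, and $\sum_{x\in G}\rho(x)\,w(x)w(x)^\top\preceq\frac8M\mathrm{Id}$.*

*Proof.* The sets $\{u^2>t\}$, for $u\in U\in\mathcal U$ and $t\ge0$, have growth function $\mathcal S(2M)\le e^d(2M+1)^{2(d+1)}$. Apply Fact 3 and integrate over $t\in[0,1]$. With the stated probability, all such $u$ satisfy
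$$\mathbb E_\rho\min(1,u^2)\le2\,\mathbb E_{\hat\rho}u^2+\gamma,\qquad\gamma:=Cd\log(2M)/M .$$

Fix $U$, and let $\mathcal Q$ be the convex cone of sums of squares of its elements. Each $\psi\in\mathcal Q$ is the variance function of a centred Gaussian element of $U$. A standard normal $\zeta$ has $\mathbb E\min(1,\zeta^2)>1/2$, and $\min(1,\psi\zeta^2)\ge\min(1,\psi)\min(1,\zeta^2)$. Averaging the last display over the Gaussian element therefore gives
$$\mathbb E_\rho\min(1,\psi)\le4\,\mathbb E_{\hat\rho}\psi+2\gamma .$$
By Sion's minimax theorem,
$$\min_{\theta:\mathcal Y\to[0,1]}\ \sup_{\psi\in\mathcal Q}\ \big\{\mathbb E_\rho[1-\theta+\theta\psi]-4\,\mathbb E_{\hat\rho}\psi\big\}\le2\gamma .$$
Take a minimiser $\theta$. The choice $\psi=0$ gives $\mathbb E_\rho(1-\theta)\le2\gamma$, and scaling $\psi$ gives $\mathbb E_\rho\theta\psi\le4\,\mathbb E_{\hat\rho}\psi$. So the set $G_0:=\{x:\theta(x)\ge1/2,\ \rho(x)>0\}$ misses mass at most $4\gamma$, and
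$$\sum_{x\in G_0}\rho(x)u(x)^2\le\frac8M\sum_iu(y_i)^2\qquad(u\in U).\tag{5}$$

By (5), for $x\in G_0$ the value $u(x)$ is a linear function of $(u(y_i))_i$. Let $w(x)$ be its representer in the space $\{(u(y_i))_i:u\in U\}$. Then (ii) holds, and (5) gives the matrix inequality in (iii). That matrix has rank at most $d$, so its trace is at most $8d/M$. Removing the points with $\|w(x)\|_2>1$ loses mass at most $8d/M$ and gives $G$. ∎

### A.5 Proof of Theorem 1

We argue by induction on $k$, and allow the inputs $p_{ja}$ to be nonnegative measures of mass at most one. For $k=1$, each machine posts its own expectation to accuracy $\varepsilon$, which costs $CKL$ bits in total.

Let $k\ge2$. Put $m:=m_{K\varepsilon}(f)\le2/\varepsilon$ and $\tau:=\min(1,K\varepsilon m)$, so that $\tau\ge\max(\tau_m(f),\varepsilon)$. Set
$$D:=\Big\lceil\log_2\frac{5ek}\varepsilon\Big\rceil,\qquad N:=\Big\lceil\log_2\frac{5D^k(|\mathcal X|+kK)}\varepsilon\Big\rceil,\qquad M:=\lceil C_1mL^{k+6}\rceil .$$
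Take $\mathcal H,\kappa,\Theta$ from Lemma 8 with $n=3KM$. Then $D,N\le CL$ and $\kappa\le CmL^4\log^4(2C_1)$. In the rest of the proof, $C$ does not depend on $C_1$ except in the final cost bound. For a large enough constant $C_1$, we have $M\ge8\kappa$, and the bound in Lemma 9(i) with $d=N\kappa$ is at most $D^{-k}$.

For a grid $\Gamma$ of size at most $n$, define
$$\mathcal E_h(\Gamma):=\frac{\kappa\|R_h\|_\Gamma^2}{\Theta^2},\qquad\Psi(\Gamma):=-\log\Big(\frac1{|\mathcal H|}\sum_he^{-\mathcal E_h(\Gamma)}\Big),\qquad\pi_\Gamma(h):=\frac{e^{\Psi(\Gamma)-\mathcal E_h(\Gamma)}}{|\mathcal H|}.$$
Both $\mathcal E_h$ and $\Psi$ are nondecreasing when points are added. Lemma 8 gives $0\le\Psi\le2\kappa$. Moreover, $\Psi(\Gamma)$ equals the mean energy under $\pi_\Gamma$ plus the relative entropy of $\pi_\Gamma$ with respect to the uniform law. Hence
$$\sum_h\pi_\Gamma(h)\,\|R_h\|_\Gamma^2\le2\Theta^2 .\tag{6}$$

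**Step 1: One stage of the protocol**

At the start of a stage, each machine has a probability distribution $\rho_{ja}$, specified in Step 3. Let $\rho_j:=\frac1K\sum_a\rho_{ja}$. Group $j$ can sample from $\rho_j$ by letting a public coin select the machine.

Each machine first posts a list $S_{ja}$ of $M$ i.i.d. points from $\rho_{ja}$. Let $S_j$ be the concatenation of the $K$ lists of group $j$. Then, in rounds $t=1,\dots,N$:

1. Each group $j$ posts $KM$ fresh i.i.d. points from $\rho_j$.
2. Let $\Omega_t\subseteq\mathcal X$ be the set of tuples not covered in an earlier round. If it is nonempty, public coins draw $J$ uniformly from $\{0,\dots,M-1\}$, and then $J$ i.i.d. uniform tuples from $\Omega_t$.
3. List $j$ of the grid $\Gamma^t$ consists of $S_j$, the fresh points of this round, and the $j$-th coordinates of the $J$ tuples. Public coins draw $h_t\sim\pi_{\Gamma^t}$.

Round $t$ *covers* a partial tuple $x_I$ if $\mathcal E_{h_t}(\Gamma^t+x_I)\le\mathcal E_{h_t}(\Gamma^t)+1$. This is publicly known. If a tuple is covered, so are all its parts.

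After the last round, put $U_j:=\sum_tU_{h_tj}$. Machine $(j,a)$ looks for a set $G_{ja}$ and a map $w_{ja}$ as in Lemma 9, for $U_j$ and its list $S_{ja}$. The protocol aborts and outputs $0$ if some machine reports failure or some tuple is still uncovered.

The space $U_j$ belongs to a fixed family of at most $e^{N\kappa}$ spaces of dimension at most $N\kappa$. Each machine therefore fails with probability at most $e^{-N\kappa}\le2^{-N}$.

To control the uncovered tuples, condition on everything before the draw of $J$ in round $t$. Let $z_1,\dots,z_M$ be i.i.d. uniform on $\Omega_t$, and let $\Gamma_i$ be the grid that includes the first $i$ of them, so that $\Gamma^t=\Gamma_J$. Using $-\log y\ge1-y$,
$$\begin{aligned}\Psi(\Gamma_{i+1})-\Psi(\Gamma_i)&=-\log\sum_h\pi_{\Gamma_i}(h)\,e^{-(\mathcal E_h(\Gamma_{i+1})-\mathcal E_h(\Gamma_i))}\\&\ge\tfrac12\,\pi_{\Gamma_i}\{h:\mathcal E_h(\Gamma_{i+1})>\mathcal E_h(\Gamma_i)+1\}.\end{aligned}$$
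The left-hand sides sum to at most $2\kappa$. So round $t$ fails to cover $z_{J+1}$ with probability at most $4\kappa/M\le1/2$. Since $z_{J+1}$ is uniform on $\Omega_t$ and independent of $(\Gamma^t,h_t)$, we get $\mathbb E|\Omega_{t+1}|\le\frac12\mathbb E|\Omega_t|$. The stage thus aborts with probability at most
$$(|\mathcal X|+kK)\,2^{-N}\le\varepsilon/(5D^k).\tag{7}$$

**Step 2: Bounding the residual of a stage**

Regard $w_{ja}(x)$ as a vector of weights on $S_j$ that vanishes outside $S_{ja}$, and also as the corresponding signed measure. For $x\in G_{ja}$ put $\phi_{ja}(x):=\delta_x-w_{ja}(x)$. Outside $G_{ja}$, set both $w_{ja}$ and $\phi_{ja}$ to zero. By Lemma 9(ii), $\phi_{ja}(x)\perp U_j$.

Independently for each $j$, draw $a_j$ uniformly from $[K]$ and $x_j\sim\rho_{ja_j}$. Write $\mathbb E_x$ for the expectation over these draws only, and abbreviate $w_j:=w_{ja_j}(x_j)$ and $\phi_j:=\phi_{ja_j}(x_j)$. The matrix $\mathbb E_xw_jw_j^\top$ is block diagonal, and Lemma 9(iii) gives
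$$\mathbb E_x\,w_jw_j^\top\preceq\frac8{KM}\mathrm{Id}.\tag{8}$$
Let $V:=\mathbb E_xf(\phi_1,\dots,\phi_k)^2$, with $V:=0$ after an abort. We claim that
$$\mathbb EV\le CN\Theta^2/(KM)^k .\tag{9}$$

Suppose there is no abort. If some $x_j\notin G_{ja_j}$, then $f(\phi_1,\dots,\phi_k)=0$. Otherwise Lemma 8(i) gives, for *every* $t$,
$$f(\phi_1,\dots,\phi_k)=R_{h_t}(\phi_1,\dots,\phi_k)=\sum_{I\subseteq[k]}(-1)^{k-|I|}R_{h_t}(x_I,w_{I^c}).$$
We use this identity for a round that covers $x$. In both cases we obtain
$$f(\phi_1,\dots,\phi_k)^2\le2^k\sum_{t,I}\mathbb 1\{t\text{ covers }x_I\}\,R_{h_t}(x_I,w_{I^c})^2 .$$
The indicator does not involve the draws outside $I$, so we can integrate those with (8):
$$V\le2^k\sum_{t,I}\Big(\frac8{KM}\Big)^{k-|I|}\mathbb E_x\big[\mathbb 1\{t\text{ covers }x_I\}\,r_{h_t}(x_I)\big],\qquad r_h(x_I):=\sum_{y\in\prod_{j\notin I}S_j}R_h(x_I,y)^2 .\tag{10}$$

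The right-hand side no longer involves $G_{ja}$ or $w_{ja}$, and it is defined whether or not the stage aborts. If $\mathcal E_h(\Gamma+x_I)\le\mathcal E_h(\Gamma)+1$, monotonicity of $\Psi$ gives $\pi_\Gamma(h)\le e\,\pi_{\Gamma+x_I}(h)$. Therefore
$$\mathbb E\big[\mathbb 1\{t\text{ covers }x_I\}\,r_{h_t}(x_I)\big]\le e\,\mathbb E\sum_h\pi_{\Gamma^t+x_I}(h)\,r_h(x_I).$$
Condition on the lists $S_j$, the earlier rounds and the $J$ public tuples. For each $j\in I$, the $KM$ fresh points and $x_j$ are i.i.d., and $\pi_{\Gamma^t+x_I}$ is symmetric in them. We may thus replace $r_h(x_I)$ by its average over the $(KM+1)^{|I|}$ choices among these points. This average is at most $\|R_h\|^2_{\Gamma^t+x_I}/(KM)^{|I|}$. By (6), the last display is at most $2e\Theta^2/(KM)^{|I|}$. Inserting this into (10) proves (9).

**Step 3: Reweighting the omitted points**

Write $p_{ja}=\sigma_{ja}\bar p_{ja}$, where $\sigma_{ja}\in[0,1]$ and $\bar p_{ja}$ is a probability distribution. We run $D^k$ stages, indexed by $s\in[D]^k$ in any fixed order. Let $b_{ja}(x)$ count the stages so far in which $x\notin G_{ja}$. The next stage uses
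$$\rho_{ja}(x)\propto\bar p_{ja}(x)\,2^{b_{ja}(x)} .$$
Each stage multiplies the normalising constant by at most $1+D^{-k}$, so it never exceeds $e$. This has two consequences: $\bar p_{ja}\le e\rho^s_{ja}$ at every stage $s$, and the points omitted at least $D$ times have $\bar p_{ja}$-mass at most $e2^{-D}$.

After all stages, machine $(j,a)$ assigns $x$ to *cell* $i$ if $i$ is the least index such that $x\in G^s_{ja}$ for all $s$ with $s_j=i$. A point without a cell was omitted at least $D$ times. Let $q^s_{ja}$ be the restriction of $p_{ja}$ to cell $s_j$, and let $q^s_j:=\frac1K\sum_aq^s_{ja}$. By multilinearity,
$$\Big|f(p_1,\dots,p_k)-\sum_sf(q^s_1,\dots,q^s_k)\Big|\le ke2^{-D}\le\varepsilon/5 .\tag{11}$$

**Step 4: Reducing the number of variables**

Fix $s$, use the sets and maps of that stage, and drop the superscript. Write $q_{ja}=\chi_{ja}\bar p_{ja}$, where $0\le\chi_{ja}\le\mathbb 1_{G_{ja}}$. Each machine draws new i.i.d. points $y_1,\dots,y_M\sim\bar p_{ja}$ and forms (omitting the indices $ja$)
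$$\hat q:=\frac1M\sum_i\chi(y_i)\delta_{y_i}-\Big(\frac1M\sum_i\chi(y_i)w(y_i)-\mathbb E_{\bar p}[\chi w]\Big).$$
This measure has at most $2M$ atoms. Since $\|w\|_2\le1$, the bracket has Euclidean norm at most $2$ and mean squared norm at most $1/M$. It has at most $M$ nonzero entries, so $\|\hat q\|_1\le1+2\sqrt M$ and $\mathbb E\|\hat q\|_1\le2$. Moreover,
$$q-\hat q=\mathbb E_{\bar p}[\chi\phi]-\frac1M\sum_i\chi(y_i)\phi(y_i).$$

Let $\hat q_j:=\frac1K\sum_a\hat q_{ja}$. Conditionally on all stages, the differences $q_j-\hat q_j$ are independent and centred. As $\chi_{ja}^2\bar p_{ja}\le e\rho_{ja}$, their covariances are at most $\frac e{KM}\mathbb E_x\phi_j\phi_j^\top$. With (9) and $\Theta\le C(KM)^{k-1}\tau$, this gives
$$\mathbb E\big[\mathbb 1\{\text{no abort}\}\,f(q_1-\hat q_1,\dots,q_k-\hat q_k)^2\big]\le\frac{e^k\,\mathbb EV}{(KM)^k}\le\frac{CN\tau^2}{(KM)^2}\le\frac{CN\varepsilon^2m^2}{M^2}.$$
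Summed over the $D^k$ stages, the expected absolute value of these terms is at most
$$CD^k\sqrt N\,\varepsilon m/M\le\varepsilon/5\tag{12}$$
when $C_1$ is large enough.

We therefore drop the first term on the right of the identity
$$f(q_1,\dots,q_k)=f(q_1-\hat q_1,\dots,q_k-\hat q_k)-\sum_{\emptyset\ne I\subseteq[k]}(-1)^{|I|}f(\hat q_I,q_{I^c}).$$
Each machine posts its $\hat q$, with weights rounded to $CL$ bits. Since $\|\hat q\|_1\le1+2\sqrt M$, the precision can be chosen so that rounding changes each $\ell_1$ norm by at most one, and changes the sum of all remaining terms, over all stages, by at most $\varepsilon/5$.

The term $I=[k]$ is now public. For any other $I$, the term vanishes if one of the posted $\hat q_j$, $j\in I$, is zero. Otherwise, normalise these measures in $\ell_1$ and insert them into $f$. This gives a public function of fewer variables that is bounded by one and whose sections, if it has any, are sections of $f$. Apply the induction hypothesis to it, with inputs $q_{ja}$ for $j\notin I$ and accuracy $\varepsilon':=\varepsilon/(5\cdot6^kD^k)$, and multiply the result by the norms. By conditional independence, the product of the norms has expectation at most $3^k$. There are at most $2^kD^k$ calls, so their total expected error is at most $\varepsilon/5$.

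The five sources of error are (7), (11), (12), rounding and recursion. They add up to at most $\varepsilon$.

The stages and the posted measures cost $CD^kNKML\le KmL^C$ bits. By (1), $m_{K\varepsilon'}(f)\le5\cdot6^kD^km$, so each recursive call also costs at most $KmL^C$ bits. There are at most $L^C$ calls, which completes the induction. ∎

## B Detailed Proof of Lemma 4

Since $\tau_m\le1$ is nonincreasing, it suffices for the upper bounds to find approximations of rank $Cm$ with the stated errors.

(i) A section $g(x,y)$, with its arguments in their original order, is bounded by one and vanishes unless $x<y$. For any threshold $t$, its restriction to $x\le t<y$ has rank at most $k$. Indeed, once we fix how many of the intermediate variables are at most $t$, the integral factorises.

Partition $[n]$ into at most $Cm$ intervals, each of which is a singleton or has $p$-mass at most $1/m$. Set $g$ to zero on pairs that lie in the same interval. The result has rank at most $Cm$. Its squared error is at most $\sum p(B)q(B)\le1/m$, where the sum runs over the intervals $B$ that are not singletons.

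For the lower bound, fix $x_3,\dots,x_k$ at the $k-2$ largest values. Let $p$ and $q$ be uniform on $\{1,\dots,2m\}$ and $\{2,\dots,2m+1\}$. The section is then a triangular matrix of ones. Its inverse is bidiagonal with norm at most $2$, so all its singular values are at least $1/2$. Hence $\tau_m\ge\sqrt m/(4m)$.

(ii) Each column of a section is a signed mixture, of total mass at most one, of functions $x\mapsto|x+t|/k$. Choose at most $Cm$ knots in $[-1,1]$, including the endpoints, such that each open interval between consecutive knots has length and $p$-mass at most $1/m$. Piecewise linear interpolation reproduces $|x+t|$ outside one such interval and errs by at most $1/m$ inside it. Its $L^2(p)$ error is therefore at most $m^{-3/2}$. Interpolation is linear and has rank at most $Cm$, so the triangle inequality gives the upper bound.

For the lower bound, set $x_3=\dots=x_k=0$. Let $p$ be uniform on $2m+2$ equally spaced grid points with spacing $h\ge c/m$, and let $q$ be its reflection about zero. The section is the matrix $(h|a-b|/k)_{a,b}$. Taking second differences in $a$, an operation of norm at most $4$, yields a matrix that contains $2h/k$ times the identity of size $2m$. The section thus has $2m$ singular values of at least $h/(2k)$, and
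$$\tau_m\ge\frac{\sqrt m\,h}{2k(2m+2)}\ge c\,m^{-3/2}.\qquad∎$$
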